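# Parallel Centroid-Linkage with poly(log log n) Closeness in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Centroid-linkage is a standard agglomerative clustering method that is hard to parallelize, because a merge can bring two centroids arbitrarily near each other. Lattanzi, Lavastida, Lu and Moseley gave an algorithm with polylogarithmic dependency chains in which every merge is within a factor $O(\log^2 n)$ of the best merge available. Better factors have since been obtained only in low dimension.

We reduce the factor to $(\log\log n)^{O(1)}$ in Euclidean spaces of any dimension. The algorithm is randomized and has polylogarithmic depth and almost linear work. It also runs in polylogarithmically many massively parallel rounds.

**Keywords:** Hierarchical Clustering, Centroid-Linkage, Parallel and Distributed Algorithms

## 1 Introduction

Centroid-linkage builds a hierarchy on $n$ points by repeatedly merging the two clusters whose centroids are nearest. Every merge moves a centroid, so each decision may depend on the one before it. This makes the method difficult to use on large data sets.

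Lattanzi, Lavastida, Lu and Moseley [10] proposed a relaxation. They call an algorithm *$\alpha$-close* if each of its merges is at most $\alpha$ times longer than the shortest merge available at that moment. For inputs of polynomial aspect ratio, they obtained $\alpha=O(\log^2 n)$ with dependency chains of length $\mathrm{poly}(\log n)$, and an implementation in $O(\log^2 n\log\log n)$ distributed rounds.

Later work has addressed neighboring questions. Dhulipala et al. [6] parallelized $(1+\epsilon)$-approximate average-linkage on graphs. Bateni et al. [1] gave a sequential $c$-close centroid-linkage algorithm with running time about $n^{1+O(1/c^2)}$. The same authors [2] obtained closeness $1+\epsilon$ in polylogarithmic depth when the dimension is constant, and showed that closeness $1+n^{-7}$ is CC-hard in $\mathbb R^n$. Their depth bound grows at least exponentially with the dimension. To our knowledge, $O(\log^2 n)$ has remained the best factor in general dimension.

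**Our Contribution:** We improve this factor exponentially.

**A Closer Algorithm:** Under the same aspect ratio assumption, we give a $(\log\log n)^{O(1)}$-close algorithm with depth $\mathrm{poly}(\log n)$ and work $n^{1+o(1)}d$ in $\mathbb R^d$ (Theorem 1). This strengthens Theorem 2 of [10].

**A Distributed Implementation:** The algorithm runs in $\mathrm{poly}(\log n)$ massively parallel rounds with total memory $n^{1+o(1)}d$ (Theorem 2). The gain over [10] is in closeness only. Our round count is a higher power of $\log n$, and our memory bound has an $n^{o(1)}$ overhead. The exponents are large and not optimized, so the result is an asymptotic one.

**Techniques:** In high dimension, many merges performed together can produce centroids that almost coincide. We therefore plan whole trees of merges in parallel, but list their merges in depth-first order. Only $O(\log n)$ partly built nodes then exist at any point of the list. Each node has many children at nearby but distinct positions. By dropping a few children and reordering the rest, we steer its centroid around every other cluster. Borrowed ideas are credited where they are used.

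## 2 Preliminaries

**Problem Input:** The input is a set of $n$ distinct points in Euclidean $\mathbb R^d$, with $d\le n^{O(1)}$. As in [2, 10], the ratio of the largest to the smallest distance is polynomial in $n$.

**Problem Output:** The output is an ordered list of $n-1$ merges, which determines the dendrogram.

**Computational Model:** We use a randomized PRAM with unit-cost real arithmetic. A procedure is *efficient* if it has depth $\mathrm{poly}(\log n)$ and work $n^{1+o(1)}d$, and succeeds with probability $1-n^{-c}$ for any desired constant $c$. Section 4.6 treats the massively parallel model.

We use independent trials freely. If a random quantity in $[0,B]$ has mean at least $B/\mathrm{poly}(\log n)$, then the best of $\mathrm{poly}(\log n)$ trials attains half the mean with high probability. Similarly, a nonnegative loss can be held to twice its mean.

**Notation:** The *weight* $|A|$ of a cluster is its number of input points, and $\mu(A)$ is its centroid. Distances between clusters, including the *length* of a merge, are distances between centroids. A set is *$s$-separated* if its pairwise distances are at least $s$. We fix

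$$\ell=\lceil\log_2 n\rceil,\quad q=\lceil\ln \ell\rceil^3,\quad D=\lceil e^{\ln^2\ell}\rceil,\quad m=q^{28},\quad \Delta=2q^{13},$$

$$\kappa=\tfrac1{40m},\quad \tau=m^{-3},\quad \delta=m^{-5},\quad \epsilon=\ell^{-2},\quad \eta=\ell^{-3},\quad K=\ell^5,\quad T=\ell^8 .$$

We assume that $n$ exceeds a large constant, since otherwise the sequential algorithm suffices. The relations we rely on are

$$q^{O(\log q)}=\ell^{o(1)},\qquad \ell^{O(\log q)}=D^{o(1)},\qquad \ln D=o(q),\qquad D=n^{o(1)}.$$

**Standard Tools:** We need three facts.

**Fact 1.** *If the weights of a point set are multiplied by factors whose ratios are at most $1+\xi$, its centroid moves by at most $\xi$ times its diameter.*

This holds because the normalized weights change by at most $\xi$ in total variation.

**Fact 2.** *Let points in a ball of radius $\rho$ have mean $c$. Let $z_i$ be the mean of the first $i$ points in a uniformly random order. Then $\Pr[\max_{i\ge a}\|z_i-c\|\ge t]\le \rho^2/(at^2)$.*

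The $z_i$ form a reverse martingale and $\mathbb E\|z_a-c\|^2\le\rho^2/a$, so this is Doob's inequality.

**Fact 3.** *Given $n\,\mathrm{poly}(\log n)$ points and $s>0$, one can efficiently represent symmetric neighborhoods $N_s(x)$ that contain all points within $s$ of $x$ and none farther than $qs$. For any subset $W$, the following operations are efficient, for all $x$ at once:*

- *find the least label in $N_s(x)\cap W$, for any labeling of $W$;*
- *run a $k$-test, which accepts $x$ if $|N_s(x)\cap W|\ge2k$ and rejects $x$ if $|N_s(x)\cap W|<k$;*
- *list $N_s(x)\cap W$ if it has at most $8D$ points;*
- *from given points of $W$, choose a maximal subset whose sets $N_s(x)\cap W$ are disjoint.*

*Proof.* Use the hash function $\lfloor(\langle g,x\rangle+b)/(s\sqrt q)\rfloor$ of [5], with $g$ Gaussian and $b$ a uniform shift. Points within $s$ collide with probability at least $1-q^{-1/2}$. Points farther apart than $qs$ collide with probability at most $1/2$. Concatenate $O(\ell)$ functions per table and use $n^{O(1/\sqrt q)}$ tables. Let $N_s(x)$ be the union of the buckets containing $x$.

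Minima are computed bucket by bucket. For the test, in the spirit of [4], sample $W$ at rate $1/(2k)$. The neighborhood is hit with probability at least $1-1/e$ in one case and at most $1/2$ in the other, so $O(\ell)$ trials suffice. For listing, take minima under $O(D\ell)$ random labelings. The last operation is Luby's algorithm [11], in which each round takes a constant number of minimum computations. ∎

## 3 A Framework for Close Merge Sequences

We use the notion of closeness from [10].

**Definition 1 ($\alpha$-close).** *A list of merges is $\alpha$-close if, when it is executed in order, each merge has length at most $\alpha$ times the current minimum distance between clusters.*

The depth of an algorithm bounds the length of its chains of dependent decisions. The dendrogram itself may be tall, since many successive merges can be decided together.

**Problem 1.** *How small can $\alpha$ be for an algorithm of depth $\mathrm{poly}(\log n)$ in arbitrary dimension?*

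We work at one distance scale at a time, and rescale so that this scale is constant. Every merge will satisfy the following condition.

**Definition 2 (safe merge).** *A merge is safe if it joins a closest pair, or if it has length at most $q^{14}$ and the current clusters are $\delta$-separated.*

A list of safe merges is $\alpha$-close for $\alpha=q^{14}/\delta=q^{154}$. One case will recur. If all clusters other than $A$ are $\delta$-separated, then merging $A$ with its nearest cluster is safe whenever that cluster is within $q^{14}$.

## 4 Fast Parallel Centroid-Linkage

This section proves the following theorem.

**Theorem 1.** *There is a randomized algorithm with depth $\mathrm{poly}(\log n)$ and work $n^{1+o(1)}d$ that, with high probability, outputs a $(\log\log n)^{O(1)}$-close list of merges for centroid-linkage.*

The main step moves a noticeable fraction of the clusters into new clusters that are far from one another.

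**Lemma 1 (gathering).** *Suppose the current clusters, called* sites, *are $1$-separated, and $F$ of them are marked. One can efficiently compute safe merges and designate some of the resulting clusters as* roots, *so that:*

1. *every cluster that is not a root is an unchanged site;*
2. *all clusters are $\delta$-separated, and the roots are $(q^3/2)$-separated;*
3. *the roots contain at least $F/\ell^7$ marked sites.*

Section 4.1 derives Theorem 1 from Lemma 1. Sections 4.2–4.5 prove the lemma, and Section 4.6 collects the implementation details.

### 4.1 Doubling the Minimum Distance

As in [2, 6, 10], the algorithm runs in phases of geometrically increasing scale. Algorithm 1 is one phase. Line 4 resembles the bounce-back step of [2]. Like that paper, we use the fact that a centroid can travel far only if its weight grows.

**Algorithm 1: One Phase**

1. Label every cluster *free*. Repeat lines 2–6 while a free cluster exists, at most $T$ times.
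2. Apply Lemma 1 with the free clusters marked.
3. Run lines 4–6 for each root $A$ in parallel.
4. Simulate the following. While there is a free site within $2$ or a *settled* site within $21$ of the growing cluster, absorb the nearest such site. Abort as soon as the centroid's total travel exceeds $q$.
5. If the simulation did not abort, perform its merges and label the result *settled*.
6. Otherwise perform only one merge, of $A$ with the heaviest site $y$ absorbed in the simulation. The result keeps the identity and label of $y$.

**Lemma 2.** *If the clusters start $10$-separated, then Algorithm 1 makes only safe merges and leaves them $20$-separated.*

*Proof.* We show by induction that in each iteration, a labeled cluster that survives moves by at most $1/(4T)$. Its total movement is then at most $1/4$. By the stopping rule in line 4, between iterations:

- two free clusters are at least $9.5$ apart;
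- a free and a settled cluster are at least $1.5$ apart;
- two settled clusters are at least $20.5$ apart.

In particular, Lemma 1 applies.

The simulation for $A$ involves only sites within $q+21$ of $A$, so different roots do not interact. Clusters settled in the same iteration start at least $q^3/2-2q$ apart. Hence at most $T$ settled sites lie within $q+21$ of $A$. After absorbing a free site, the centroid is within $2$ of that site's position, so the next site absorbed is not free. The simulation therefore has at most $2T+1$ steps.

A step that raises the weight from $W$ to $W'$ moves the centroid by at most $21(W'-W)/W'\le21\ln(W'/W)$. After an abort we thus have $|y|\ge(e^{q/21}-1)|A|/(2T+1)$. Line 6 moves $y$ by at most

$$\frac{(q+21)(2T+1)}{e^{q/21}-1}\le\frac1{4T},$$

which completes the induction.

List the merges root by root. The clusters are $\delta$-separated before each root is treated, so line 6 is safe. In line 5, either no site is within $2$ of the growing cluster, or it absorbs its nearest site. Both cases are safe.

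Each iteration removes at least an $\ell^{-7}$ fraction of the free clusters. Since $n(1-\ell^{-7})^T<1$, all clusters end settled. ∎

*Proof of Theorem 1.* Scale the input to be $10$-separated with polynomial diameter. The largest distance from one input point, together with the aspect ratio bound, gives a suitable scale. Run Algorithm 1, halve all coordinates, and repeat. Centroids stay in the convex hull of the input, so one cluster remains after $O(\log n)$ phases. The closeness is $q^{154}=(\log\log n)^{O(1)}$. ∎

### 4.2 Crowds and Cells

We first separate dense regions from sparse ones. Dense points are grouped as in minimum-size clustering [7]. Sparse points are split by a squared-distance version of the exponential shifts of Miller, Peng and Xu [13].

**Lemma 3.** *Given a multiset $Y$ of at most $n$ points and $r\ge q^3$, one can efficiently find disjoint subsets of diameter at most $q^4r$, called* crowds *and* cells, *such that:*

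1. *each point of a crowd $Q$ has at most $|Q|/D$ points of $Q$ within distance $1$, itself included;*
2. *the convex hulls of different cells are at least $r$ apart;*
3. *the cells contain an $\Omega(1/\ell)$ fraction of the points outside the crowds.*

*Proof.* Let $\rho=q^2r$ and fix neighborhoods $N_1$ and $N_\rho$. Run stages $k=2^\ell,\dots,2,1$. Let $Y_k$ be the set of points remaining at the start of stage $k$. We maintain $|N_1(x)\cap Y_k|\le4k$ for all $x\in Y_k$.

Call $x\in Y_k$ *high* if it passes the $k$-test for $N_1(x)\cap Y_k$. When $k=1$, every point is high. Call a high point *dense* if it also passes the $4kD$-test for $N_\rho(x)\cap Y_k$.

Choose a maximal set of dense points whose sets $N_\rho(x)\cap Y_k$ are disjoint, and make these sets crowds. Each unassigned dense point joins one of these sets that meets its own neighborhood. A crowd has diameter at most $4q\rho\le q^4r$ and at least $4kD$ points, which gives property 1.

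Let $S_k$ consist of the high points outside the crowds. Remove $S_k$ and the crowds. All high points are now gone, so the invariant holds for the next stage.

Now take the largest $S_k$. Choose a maximal $Z\subseteq S_k$ whose sets $N_1(z)\cap Y_k$ are disjoint. Attach each point of $S_k$ to a point of $Z$ within $2q$.

Put $b=qr/8$. For $x\in Z$, the set $N_{4b}(x)\cap Z$ has fewer than $8D$ points. Indeed, its members are within $\rho/2$ of $x$. Each contributes at least $k$ points of its own to $N_\rho(x)\cap Y_k$, which has fewer than $8kD$ points.

Give each $z\in Z$ an independent exponential variable $\beta_z$ with mean $\lambda=b^2/\ln(80D)$. A point $x\in Z$ gives each $z\in N_{4b}(x)\cap Z$ the score $\beta_z-\|x-z\|^2$. It joins the cell of the highest scorer if all these $\beta_z$ are at most $b^2$ and the highest score leads by at least $\lambda$. The first condition fails with probability at most $1/10$. By memorylessness, the second holds with probability at least $1/e$. So $x$ joins a cell with probability at least $1/4$.

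The score that $x$ gives itself is nonnegative, so the cell of $z$ lies within $b$ of $z$. If $\|z-z'\|\ge3b$, the hulls of the cells of $z$ and $z'$ are at least $b$ apart. Otherwise every member of either cell scores both $z$ and $z'$. The difference of these scores is an affine function of $x$ with gradient norm at most $6b$. It is at least $\lambda$ on one cell and at most $-\lambda$ on the other. So the hulls are at least $\lambda/(3b)=qr/(24\ln(80D))\ge2r$ apart.

Finally, add the attached points to the cells. The hulls remain at least $2r-4q\ge r$ apart, and the diameters are at most $2b+4q$. In expectation the cells contain at least a quarter of $S_k$. ∎

We also need a form of the maximal nearly independent sets of Blelloch, Peng and Tangwongsan [3]. We include a proof for completeness.

**Lemma 4.** *Given a family of sets of total size at most $n$, one can efficiently find disjoint sets, each consisting of at least half of some member, whose union contains at least a tenth of every member.*

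*Proof.* Call a member *live* while more than $9/10$ of it is uncovered. Let $k$ be the largest number of live members containing one uncovered element. Sample each live member with probability $1/(10k)$. A sampled member takes its uncovered elements that lie in no other sampled member, provided they make up at least half of it.

Condition on $S$ being sampled. Each of its uncovered elements is shared with probability at most $1/10$. By Markov's inequality, $S$ takes any given one of them with probability at least $1-\frac1{10}-\frac14$. An uncovered element in at least $k/2$ live members is therefore taken with constant probability. Thus $k$ halves within $O(\ell)$ rounds with high probability, and $O(\ell^2)$ rounds suffice. ∎

### 4.3 Moving Off the Sites

Merging within a crowd may put a centroid on top of another site, possibly a much heavier one. Our next goal is to find many short merge sequences that avoid all sites.

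An *atom* is a union of sites, one of which is called its *home*. A family of disjoint atoms is *$\sigma$-parkable* if two conditions hold:

- each atom is within $\sigma$ of its home;
- for every subfamily, one can efficiently compute safe merges that form exactly those atoms and leave all other sites unchanged.

A *bead* is a sequence $A_1,\dots,A_m$ of atoms. Write $p_i=\mu(A_1\cup\dots\cup A_i)$. The bead's *trace* is $p_2,\dots,p_m$, and its *position* is $p_m$.

A *spray* is a set of $K$ beads whose positions have diameter at most $1/4$ and whose points $p_i$ are $5\kappa$-separated for each fixed $i\ge2$. Thus a single obstacle can block only a few beads of a spray.

**Lemma 5.** *Suppose $V>0$ marked sites are partitioned into sets of size at least $D$ and diameter at most $q^7$. One can efficiently find a $(\kappa/10)$-parkable family of atoms, partitioned into beads, which are in turn partitioned into sprays, such that:*

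1. *every trace point is at least $\tau$ from every site and every atom;*
2. *the sites contained in one spray have diameter at most $q^8$;*
3. *all bead weights lie in $[w,(1+\epsilon)w]$ for some $w\ge1$;*
4. *for some $v$, each bead contains at least $v$ marked sites, and there are at least $V/(v\ell^{4+o(1)})$ beads.*

*Proof.* We try random sequences. If many of them run into sites, we use the resulting clusters as new atoms. These lie in smaller balls, so this can happen only $O(\log q)$ times.

Each atom has an integer *value*, at least $1$ and at most its number of marked sites. Its *type* is the pair $(\lfloor\log_2\text{value}\rfloor,\lfloor\log_{1+\epsilon}\text{weight}\rfloor)$. There are at most $\ell^4$ types. Put

$$\sigma_j=jm\tau,\qquad \rho_j=0.99^jq^7,\qquad D_j=D/\ell^{5(j+1)} .$$

Generation $j$ is a $\sigma_j$-parkable family, partitioned into *bunches*, with these properties:

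- each bunch has at least $D_j$ atoms, all of one type and inside a ball of radius $\rho_j$;
- the sites of an atom are within $3jq^7$ of its centroid;
- the total value $V_j$ is at least $V/(2m^{3j})$.

For generation $0$, make each of the $V$ sites an atom of value $1$. Split the given sets by type and discard parts smaller than $D_0$. This loses at most a $1/\ell$ fraction.

Let $J=O(\log q)$ be the first index with $\rho_J<1/4$. For $j\le J$ we have $D_j\ge\sqrt D$ and $\sigma_j\le\kappa/10$. Disjoint atoms have distinct homes, so they are $0.9$-separated. Hence generation $J$ cannot exist. It suffices to show that each generation $j<J$ yields either the required sprays or generation $j+1$.

*Choosing tuples.* Consider a bunch of $s$ atoms whose centroids have unweighted mean $c$. Draw $\lfloor s/(10m)\rfloor$ disjoint ordered $m$-tuples uniformly at random, and define $p_i$ as for beads. Keep a tuple if:

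- (a) $\|p_i-c\|\le0.98\rho_j$ for all $i\ge2$, and $\|p_m-c\|\le1/8$;
- (b) for each $i\ge2$, its $p_i$ is at least $5\kappa$ from the $p_i$ of every other tuple of the bunch.

By Fact 1, $p_i$ is within $2\epsilon\rho_j$ of the corresponding unweighted mean. By Fact 2, condition (a) fails with probability at most $1/(2\cdot0.97^2)+81\rho_j^2/m<0.54$.

For (b), fix another tuple and the first $i-1$ atoms of this one. Two choices of the $i$th atom give points $p_i$ at distance at least $0.9/m-4\epsilon q^7>10\kappa$. So at most one choice is bad, and (b) fails with probability at most $\frac{s}{10m}\cdot\frac{m}{s-2m}<0.11$.

We may therefore assume that the first atoms of the kept tuples, over all bunches, have total value $\Omega(V_j/m)$.

Let $t_i=\sigma_j+(m+1-i)\tau$. A tuple *lands* at index $i$ on site $y$ if $i\ge2$ is the first index for which $p_i$ is within $t_i$ of a site, and $y$ is that site. There are $m$ outcomes, namely the $m-1$ indices and not landing. Restrict to a single outcome whose tuples have first atoms of total value $\Omega(V_j/m^2)$.

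*Case 1: the tuples do not land.* Make them beads. Their traces are more than $\sigma_j+\tau$ from all sites, which gives property 1. Divide the beads of each bunch into sprays, as (a) and (b) allow. The remainders have total value at most $2KmV_j/\sqrt D$, which is negligible. Keep only the sprays from bunches of the most valuable type. This gives properties 3 and 4, because $m^{O(J)}=\ell^{o(1)}$. Property 2 holds because $(6J+2)q^7\le q^8$.

*Case 2: the tuples land at index $i$.* Call the first $i$ atoms of a tuple its *prefix*. Activate each tuple independently with probability $1/2$. *Retain* an active tuple unless its landing site belongs to an atom of another active tuple. Each tuple is retained with probability at least $1/4$, so we may assume that the retained prefixes have value $\Omega(V_j/m^2)$.

For each site $y$ on which a retained tuple lands, define a new atom with home $y$. It is the union of $y$ and all retained prefixes landing there, and its value is the total value of those prefixes. If $y$ itself belongs to a retained prefix, the retention rule ensures that no other retained tuple lands on $y$. Hence the new atoms are disjoint.

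By convexity, each new atom is within $t_i\le\sigma_{j+1}$ of its home. It is therefore within $2t_i$ of the point $p_i$ of each of its prefixes. It follows that its sites are within $3(j+1)q^7$ of its centroid.

To form a subfamily of the new atoms, first form the old atoms in their prefixes. Then take the prefixes one at a time. Merge each prefix in order, and merge the result with the cluster at its landing site. Skip this last merge if the prefix already contains that site, in which case no other cluster is there.

Throughout this process, all clusters other than the growing prefix lie within $t_i$ of distinct sites. For $2\le i'<i$, the point $p_{i'}$ is more than $t_{i'}\ge t_i+\tau$ from every site. So the clusters are $\tau$-separated before each merge inside a prefix. The merge at the landing site joins a closest pair. This proves parkability.

It remains to form bunches. For each old bunch and each type, consider the set of new atoms of that type that received a prefix from that bunch. By (b), each received exactly one. By (a), the set lies in a ball of radius $0.98\rho_j+2t_i\le\rho_{j+1}$.

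Discard sets with fewer than $2D_{j+1}$ atoms. The corresponding prefixes have total value at most

$$\ell^4\cdot\frac{4mD_{j+1}}{D_j}\,V_j=\frac{4mV_j}{\ell}=o(V_j/m^2).$$

Apply Lemma 4 to the remaining sets, and use its output as the new bunches. The prefixes corresponding to one set have values within a factor $2$, so at least $1/20$ of their value goes into the new bunches. Thus $V_{j+1}=\Omega(V_j/m^2)\ge V_j/m^3$. ∎

### 4.4 Merging Along a Forest

Beads are the *nodes* of level $0$. The *center* of a spray is the unweighted mean of its members' positions.

A node $u$ of level $h\ge1$ has $M=mK$ *children*, which make up $m$ whole sprays of level $h-1$. Its position $p(u)$ is the unweighted mean of their positions, and its trace is the single point $p(u)$. A spray of level $h$ is a set of $K$ such nodes whose positions are $5\kappa$-separated and have diameter at most $1/4$. Nodes are only plans, and no merges are performed yet.

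**Lemma 6.** *From the sprays of Lemma 5 one can efficiently build a forest of nodes in which the children of each node have positions of diameter at most $\Delta$. One also obtains a level $H<\ell$ and cells of level-$H$ sprays that contain an $\Omega(1/\ell^2)$ fraction of the beads. The spray centers in a cell have diameter at most $q^{13}$, and their hulls for different cells are at least $q^9$ apart.*

*Proof.* Apply Lemma 3 with $r=q^9$ to the centers of the sprays of the current level. Order each crowd $Q$ randomly and cut it into blocks of $Km$ sprays. Cut each block into $K$ tuples of $m$ sprays, and make each tuple a node of the next level. Keep the block if these $K$ nodes form a spray.

Up to total variation distance $(Km)^2/D$, the centers in a block are independent uniform samples from $Q$. Consider that model. The distance from a new position to the mean of $Q$ has expectation at most $q^{13}/\sqrt m=1/q$. Changing one sample changes this distance by at most $q^{13}/m$. By the bounded differences inequality [12], it exceeds $1/8$ with probability at most $e^{-q^2/128}$.

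Next fix all samples of two tuples except one. The two positions are within $5\kappa$ only if the last sample falls in a particular ball of radius $1/8$. By property 1 of crowds, this has probability at most $1/D$.

Counting incomplete blocks, the expected fraction lost at one level is at most

$$\frac{(Km)^2+K^2+Km}{D}+Ke^{-q^2/128}=o(1/\ell).$$

Repeat until no sprays are produced. There are fewer than $\ell$ levels, since a node of level $h$ contains $M^h$ beads. So at some level $H$, an $\Omega(1/\ell)$ fraction of the beads lies in sprays outside the crowds. Take the cells of that level. ∎

We now turn a node into actual merges while avoiding obstacles. Let $X$ be the set of centroids of all sites and all atoms. A set of diameter $1/2$ contains at most two points of $X$.

Call a set $O$ *$k$-thin* if every ball of radius $2q^8$ contains at most $k$ of its points. Suppose that at most $\ell^2/4$ beads of each level-$0$ spray have been declared *forbidden*. A bead is *clear* of $O$ if it is not forbidden and its trace is at least $\kappa$ from $O$. A higher node is clear of $O$ if its position is at least $\kappa$ from $O\cup X$.

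**Lemma 7.** *Let $u$ be a node of level $h$ that is clear of an $(\ell-h)$-thin set $O$. One can select at least a $(1-\eta)^h$ fraction of its beads, none forbidden, and list merges of length at most $q^{14}$ that unite their atoms into one cluster $U$, such that:*

1. *$\|\mu(U)-p(u)\|\le h\delta/(2\ell)$;*
2. *every cluster created by these merges is at least $2\delta$ from $O\cup X$;*
3. *created clusters that exist at the same time are $\delta$-separated.*

*Proof.* We use induction on $h$. For $h=0$, merge the bead's atoms in order and use property 1 of Lemma 5.

Let $h\ge1$. Discard each child that is not clear of $O$ or whose trace comes within $2\kappa$ of $p(u)$. Any point is within $2\kappa$ of the traces of at most $m$ members of a spray. The traces of a spray lie within $q^8$ of its center. So each spray loses at most $m(\ell+3)+\ell^2/4\le\eta K$ members. The mean position of the survivors is therefore within $\eta\Delta\le\kappa/4$ of $p(u)$.

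Order the survivors randomly as $v_1,v_2,\dots$, and let $z_i$ be the mean of $p(v_1),\dots,p(v_i)$. We claim that with probability $1-o(1)$, for all $i$:

- (a) $z_i$ is at least $3\delta$ from $O\cup X$;
- (b) the trace of $v_{i+1}$, if there is one, is at least $\kappa$ from $z_i$.

First consider $i\ge m^3$. By Fact 2, all these $z_i$ are within $\kappa/2$ of $p(u)$, except with probability $16\Delta^2/(m^3\kappa^2)=O(q^{-2})$. Then (a) holds because $u$ is clear, and (b) holds by the discarding rule.

For smaller $i$, reveal the order one child at a time. Each of the first $m^3$ children is uniform among at least $M/2$ candidates. The candidates for $v_i$ from one spray give values of $z_i$ that have diameter at most $1/4$ and are separated by $5\kappa/m^3>6\delta$. At most $\ell+2$ points of $O\cup X$ are within $3\delta$ of these values, and each excludes at most one candidate. At most $m$ candidates per spray violate (b). The total failure probability is at most $2m^3(\ell+2+m)/K=o(1)$. This proves the claim.

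Fix an order satisfying (a) and (b). Apply the induction hypothesis to $v_1$ with $O$, and to each $v_{i+1}$ with $O\cup\{z_i\}$. This gives clusters $U_1,U_2,\dots$. None of these calls needs the result of another. List the merges that form $U_1$. Then, for each $i\ge1$, list the merges that form $U_{i+1}$, followed by its merge with $U_1\cup\dots\cup U_i$.

The weights of the $U_i$ have ratios at most $(1+\epsilon)(1-\eta)^{-\ell}\le1+3/\ell^2$. By Fact 1,

$$\|\mu(U_1\cup\dots\cup U_i)-z_i\|\le\frac{(h-1)\delta}{2\ell}+\frac{3\Delta}{\ell^2}\le\delta .$$

Property 1 follows because $3\Delta/\ell^2+\eta\Delta\le\delta/(2\ell)$. Property 2 follows from (a) and induction. Clusters created while forming $U_{i+1}$ are at least $2\delta$ from $z_i$, and hence at least $\delta$ from $U_1\cup\dots\cup U_i$. This gives property 3. The new merges have length at most $\Delta+2\delta$. ∎

### 4.5 Collecting a Cell into a Root

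Algorithm 2 takes a list $L$ of weighted points, of diameter at most $\Delta$ and total weight at most $n$. The items are either all sites, or all nodes of a level $H\ge1$. A node $u$ is treated as the point $p(u)$ with weight $M^Hw$.

**Algorithm 2: Sweep**

1. Remove the first item of $L$ and start a cluster with it. Let $z$ always denote this cluster's current centroid.
2. If a site that this sweep has not absorbed is within $3\kappa$ of $z$, *touch* it: absorb it, and delete it from $L$ if it is listed.
3. Set $z_0\leftarrow z$. If the items are nodes, delete those within $2\kappa$ of $z_0$ from $L$.
4. If $L$ is empty, stop.
5. Remove and absorb items from the front of $L$ until $\|z-z_0\|>\kappa$ or $L$ is empty. Go to line 2.

**Lemma 8.** *A sweep has at most $\ell^2/4$ iterations, and $z$ stays within $1$ of the convex hull of the initial list. At the end, and just before each absorption in line 5, $z$ is at least $2\kappa$ from every unabsorbed site. A node about to be absorbed is at least $\kappa$ from $z$.*

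*Proof.* The sites are $1$-separated, so after line 2 every unabsorbed site is more than $3\kappa$ from $z$. Line 5 absorbs an item only while $\|z-z_0\|\le\kappa$. Together with line 3, this gives the last two claims.

Absorbing list items does not increase the distance from $z$ to the hull. A touch increases it by at most $3\kappa$. Suppose this distance is at most $1$ just after some touch. To reach the next touch, $z$ must move by at least $1/2$. Its new position is $(1-f)z+fx$ for some $x$ in the hull, so $f\ge1/(2\Delta+2)$. After that touch, the distance is at most $1-f+3\kappa\le1$.

Similarly, a move of more than $\kappa$ in line 5 multiplies the weight by at least $1+\kappa/(\Delta+1)$. So there are $O(\ell\Delta/\kappa)=o(\ell^2)$ iterations. ∎

*Proof of Lemma 1.* Suppose first that we have sets of marked sites, each of diameter at most $\Delta$, whose hulls are at least $q^3$ apart. Sweep each set, list the sweeps one after another, and call the results roots. By Lemma 8, different sweeps involve different sites and stay at least $q^3-2$ apart. The clusters are $2\kappa$-separated before each merge in line 5 and at the end. A touch merges the growing cluster with its nearest cluster. So all merges are safe, and properties 1 and 2 hold. We call this the *direct* case.

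Apply Lemma 3 to the marked sites with $r=q^3$. If at least half of them lie outside the crowds, the direct case applied to the cells gathers $\Omega(F/\ell)$ of them. Otherwise apply Lemma 5 to the crowds, and then apply Lemma 6. Any half of the beads in the resulting cells contains at least $F/\ell^{6+o(1)}\ge F/\ell^7$ marked sites.

If $H=0$, replace each cell by the marked sites in its beads. Each such site is within $q^8$ of its spray's center. The resulting sets have diameter at most $\Delta$ and hulls at least $q^9-2q^8$ apart, so the direct case applies.

Now let $H\ge1$. We plan the merges in three steps.

1. In each cell, remove the level-$H$ nodes within $\kappa$ of $X$. This removes at most two nodes per spray. Simulate a sweep on the remaining nodes.
2. Forbid every bead that contains a touched site. Sites touched by different sweeps are at least $q^9-5$ apart, so only one sweep affects any level-$0$ spray. It forbids at most $\ell^2/4$ beads there.
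3. Apply Lemma 7 to each node $u$ used by a sweep. Let $O$ consist of the final centroids of all other sweeps and, unless $u$ is first, the value of $z$ just before $u$ is absorbed. By Lemma 8 and step 1, $O$ is $1$-thin and $u$ is clear of it.

The output first forms the atoms of all selected beads, which is safe by parkability. No touched site belongs to these atoms. It then follows the sweeps one at a time. Each node is formed by its list from Lemma 7 immediately before it is used.

The actual cluster of a sweep differs slightly from the simulated one. Each node's position is accurate to $\delta/2$. Its weight differs from $M^Hw$ by a factor in $[(1-\eta)^\ell,1+\epsilon]$. By Fact 1, the actual centroid is always within $\delta/2+3(\Delta+4)/\ell^2\le\delta$ of $z$.

Consider any moment while a node is being formed, or just before it is absorbed. There are three kinds of clusters.

- Remaining sites and waiting atoms lie in $X$ and are $0.9$-separated.
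- Finished roots and the current sweep's cluster are far from each other. By Lemma 8, they are at least $2\kappa-\kappa/10-\delta\ge\delta$ from clusters of the first kind.
- Clusters created inside the node are $\delta$-separated. They are at least $2\delta$ from $O\cup X$, and so at least $\delta$ from clusters of the first two kinds.

All clusters are therefore $\delta$-separated, and these merges are safe. A touch again merges the sweep's cluster with its nearest cluster, while the others are $\delta$-separated.

At the end, every formed atom belongs to a root, so properties 1 and 2 hold. Each level-$H$ spray lost at most $2+\ell^2/4\le\eta K$ nodes. The roots thus contain at least a $(1-\eta)^\ell\ge1/2$ fraction of the beads in the cells, which gives property 3. ∎

### 4.6 From Short Dependency Chains to a Distributed Algorithm

We now check that each step is efficient.

**Parallelizing the Gathering Step:** Lemmas 3–6 use polylogarithmically many rounds of sampling, sorting, prefix sums and the operations of Fact 3. Each round handles $n^{1+o(1)}$ vectors. One iteration of all sweeps takes a prefix sum and a neighborhood query for sites within $3\kappa$. Such a query returns at most one site, since $6q\kappa<1$.

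Lemma 7 is run from the top down, on all nodes of a level at once. Each node tests $O(\ell)$ random orders of its $M=\mathrm{poly}(\log n)$ children. Its obstacles are at most $\ell$ explicitly stored points, the set $X$, and the final centroids of the other sweeps. A query to $N_\kappa$ returns $O(1)$ points of the last two kinds, and their distances are then checked exactly.

The output list, including the merges that form atoms, is a nested concatenation of depth $O(\ell)$. Prefix sums give each merge its place.

**Parallelizing a Phase:** Each site has at most one root in its neighborhood $N_{2q}$, because $4q^2<q^3/2$. Assign the site to that root. Every root then knows all sites that its simulation can involve. Each of its at most $2T+1$ steps is a minimum computation over those sites.

There are $O(\ell T)$ iterations over all phases, and a union bound covers all failure events. This gives the depth and work claimed in Theorem 1.

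In the massively parallel model [9], one step of a PRAM with $P=N^{O(1)}$ processors and memory cells can be simulated in $O(1/\zeta)$ rounds, using local memory $N^\zeta$ and total memory $\tilde O(P)$ [8]. Taking $N=nd$ gives the following.

**Theorem 2.** *For every constant $\zeta>0$, there is a randomized massively parallel algorithm that is $(\log\log n)^{O(1)}$-close to centroid-linkage with high probability. It uses $\mathrm{poly}(\log n)$ rounds, local memory $O((nd)^\zeta)$ and total memory $n^{1+o(1)}d$.*

## 5 Conclusion and Future Work

We have shown that centroid-linkage can be followed to within a factor $(\log\log n)^{O(1)}$, in any dimension, with polylogarithmic depth and almost linear work. Whether a constant factor is possible remains open. One obstacle is Algorithm 1, which needs a radius of order at least $\log\log n$ to keep the total drift small over polylogarithmically many iterations. It would also be useful to reduce the exponents enough for an experimental study, and to handle norms such as $\ell_1$, where Fact 2 fails.
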